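\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}

\title{Minimizing Quantum R\'enyi Divergences via Augustin's Iteration: The Exact Range of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Petz--Augustin information, the sandwiched Augustin information, the conditional sandwiched R\'enyi entropy and the sandwiched R\'enyi information are each defined by minimizing a function $f$ over quantum states. You, Cheng and Li tested the parameter-free update $\sigma\leftarrow-\sigma^{1/2}\nabla f(\sigma)\sigma^{1/2}$, a quantum version of Augustin's iteration, and left its convergence open. We determine exactly when it converges to the minimizer on every instance and from every full-rank initial state. For the Petz divergence of order $\alpha$, this happens if and only if $\alpha\le 3/2$, although the threshold for commuting states is $2$. For the three sandwiched quantities, it happens if and only if $1/2<\alpha<2$. In these ranges every step reduces the error by an explicit factor. We also settle the same question for the iteration that averages tilted states. As a by-product, the Knott--Smith iteration for Gaussian Wasserstein barycenters converges globally.
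\end{abstract}

\section{Introduction}

Error exponents and strong converse exponents in quantum information theory are expressed through R\'enyi divergences minimized over their second argument \cite{CHT19,HT16,MO21}. The minimizers usually have no closed form. For probability distributions, the basic tool for finding them is Augustin's iteration \cite{Aug78,Nak19}, which multiplies the current distribution entrywise by the negative gradient. It needs no step size, line search or estimate of the optimal value.

You, Cheng and Li \cite{YCL21} wrote down its matrix version,
\begin{equation}\label{A}
\sigma_{t+1}=-\sigma_t^{1/2}\,\nabla f(\sigma_t)\,\sigma_t^{1/2},\tag{A}
\end{equation}
as a benchmark for their mirror descent method. In their experiments it did well at order $1/2$. It failed for the Petz divergence of order $2$ and the sandwiched divergence of order $10$. They pointed out that no convergence guarantee was available. Classically, Augustin's update can also be written as an average of tilted distributions. That description has a different matrix version,
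\begin{equation}\label{T}
\sigma_{t+1}=\omega(\sigma_t),\tag{T}
\end{equation}
where $\omega$ is the average tilted state, defined in Section~\ref{sec:problem}. The fixed points of $\omega$ are known to characterize the minimizers \cite{HT16,MO21}.

The classical proofs compare successive iterates entry by entry, but successive quantum iterates do not commute. Contraction arguments based on the positive semidefinite order also break down, because $\sigma\mapsto\sigma^{1/2}G\sigma^{1/2}$ does not preserve that order. In fact, the classical convergence statement is false for matrices.

The table gives the orders $\alpha\ne1$ for which each iteration converges to the minimizer on every instance and from every full-rank initial state. All four entries are necessary and sufficient.
\begin{center}
\begin{tabular}{l|cc}
 & Petz, $\alpha\in(0,2]$ & Sandwiched, $\alpha\in[1/2,\infty)$\\ \hline
Iteration \eqref{A} & $0<\alpha\le 3/2$ & $1/2<\alpha<2$\\
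Iteration \eqref{T} & $0<\alpha<1$ & $1/2<\alpha<1$
\end{tabular}
\end{center}
The classification has two halves.
\begin{itemize}
\item Inside these ranges, the error contracts at every step by an explicit factor (Theorem~\ref{thm:main}). The main work is to prove that a full step decreases $f$. We give two arguments, whose ranges meet exactly. One uses concavity in the variable $\sigma^{-1/2}$. The other uses Weyl's majorant theorem and a Kraus decomposition by increasing functions of $\sigma$.
\item Outside these ranges, there are counterexamples on one qubit (Section~\ref{sec:counter}). For the Petz divergence with $3/2<\alpha<2$, the iteration converges on commuting states, but it can amplify errors in the eigenvectors.
\end{itemize}

\section{Related Work}

For commuting states, Augustin's iteration converges when $\alpha\in(0,1)$ \cite{KKP08,Nak19}. A remark of Nakibo\u{g}lu recorded in \cite{YCL21} extends this to $\alpha\in(1,2)$. Linear rates were obtained in the language of Fisher markets \cite{CCT18}, and in Hilbert's projective metric for $\alpha\in(1/2,3/2)$ \cite{TWCL24}. In the latter result $3/2$ is the limit of a contraction estimate, and the commuting iteration continues to converge beyond it. We know of no earlier convergence theorem for \eqref{A} on non-commuting instances.

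Other quantum iterations do have guarantees. Mirror descent with the Polyak step size reaches any prescribed accuracy asymptotically \cite{YCL21}. The update $\sigma\leftarrow\exp(\log\sigma+\log(-\nabla f(\sigma)))$, followed by normalization, has been analyzed for tomography and other logarithmically homogeneous problems \cite{LCL21,Zha22,CL26}. Chu, Tseng and Li \cite{CTL25} compute the Petz--Augustin mean for $\alpha>1/2$ by a different fixed-point map, at the rate $|1-1/\alpha|^t$. Their rate is free of condition numbers. Appendix~\ref{app} shows that the rate of \eqref{A} is not.

At the sandwiched order $1/2$, \eqref{A} and \eqref{T} coincide. Up to normalization they contain the iteration $X\leftarrow\sum_j p_j(X^{1/2}S_jX^{1/2})^{1/2}$ for Gaussian barycenters, studied numerically in \cite{KS94,RU02}. The convergence theorems known to us concern a modified update \cite{ABCM16} and its generalizations \cite{BRT23,Sra26}, or an analogue with diagonal iterates \cite{Rus26}.

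\section{Problem Formulation}\label{sec:problem}

We put the four quantities in one form and then express the change of the objective through tilted states. All spaces are finite-dimensional, and $d=\dim\mathcal H_B$. We write $\|\cdot\|_q$ for the Schatten (quasi-)norm, $\cond$ for the condition number, and $\re Z=(Z+Z^*)/2$.

\subsection{A Common Form for the Four Quantities}

Let $\alpha>0$ with $\alpha\neq 1$. Let $z$ lie in the closed interval between $1$ and $\alpha$, and assume
\[
s:=\frac{1-\alpha}{z}\in[-1,1].
\]
These parameters interpolate between the Petz and sandwiched divergences within the $\alpha$-$z$ family \cite{AD15}. If $\alpha<1$, then $s>0$ and $1/2\le z\le1$. If $\alpha>1$, then $s<0$ and $z\ge1$.

Let $\E$ denote expectation over a finite set of labels $x$ with positive probabilities $P(x)$. Let $R_x\ge0$ be nonzero matrices on $\mathcal H_A\otimes\mathcal H_B$ with $\E\Tr_AR_x>0$. Define $\Lambda_x(X)=R_x^{1/2}(I_A\otimes X)R_x^{1/2}$, regarded as a matrix on the support of $R_x$. We minimize
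\begin{equation}\label{eq:f}
f(\sigma)=\frac1{\alpha-1}\E\log Q_x(\sigma),\qquad Q_x(\sigma)=\Tr\big[\Lambda_x(\sigma^s)^z\big],
\end{equation}
over full-rank states on $\mathcal H_B$. The problems of \cite{YCL21} are the following cases.
\begin{itemize}
\item Petz--Augustin information: $\mathcal H_A=\mathbb C$, $z=1$ and $R_x=\rho_x^\alpha$.
\item Sandwiched Augustin information: $\mathcal H_A=\mathbb C$, $z=\alpha$ and $R_x=\rho_x$.
\item Conditional sandwiched R\'enyi entropy, up to sign: one label, $z=\alpha$ and $R=\rho_{AB}$.
\item Sandwiched R\'enyi information: one label, $z=\alpha$ and $R=\rho_A^{s/2}\rho_{AB}\rho_A^{s/2}$.
\end{itemize}

\subsection{Tilted States}

Fix a full-rank state $\sigma$, and set
\[
Y_x=\Lambda_x(\sigma^s),\qquad C_x=\frac{\Lambda_x^*(Y_x^{z-1})}{Q_x(\sigma)},\qquad \omega_x=\sigma^{s/2}C_x\sigma^{s/2}=\frac{\Tr_A[(\sigma^{s/2}R_x\sigma^{s/2})^z]}{Q_x(\sigma)}.
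\]
The $\omega_x$ are the \emph{tilted states}. The averages $C=\E C_x$ and $\omega=\omega(\sigma)=\E\omega_x$ are positive definite. In an eigenbasis of $\sigma$, with eigenvalues $a_1\ge\dots\ge a_d$, the chain rule gives
\begin{equation}\label{eq:grad}
-(\nabla f(\sigma))_{ij}=\frac{a_i^s-a_j^s}{s(a_i-a_j)}\,C_{ij}.
\end{equation}
Divided differences are extended by continuity throughout.

For a full-rank state $\eta$ and $q>0$, write $\|N\|_{q,\eta}=\|\eta^{1/(2q)}N\eta^{1/(2q)}\|_q$. Define
\[
\eta_x=\frac{Y_x^z}{Q_x(\sigma)},\qquad \Psi_x(X)=Y_x^{-1/2}\Lambda_x(\sigma^{s/2}X\sigma^{s/2})Y_x^{-1/2}.
\]

\begin{proposition}\label{prop:change}
The map $\Psi_x$ is unital and completely positive, and $\Psi_x^*(\eta_x)=\omega_x$. For every full-rank state $\tau$,
\[
f(\sigma)-f(\tau)=\frac1s\E\log v_x,\qquad v_x:=\|\Psi_x(M)\|_{z,\eta_x},\qquad M:=\sigma^{-s/2}\tau^s\sigma^{-s/2}.
\]
\end{proposition}

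\begin{proof}
The first claims follow from the definitions. Substitution gives $v_x^z=Q_x(\tau)/Q_x(\sigma)$, and $\alpha-1=-sz$.
\end{proof}

\section{Matrix-Analytic Preliminaries}

We collect the known inequalities that we use. Those without a separate citation can be found in \cite{Bha97,Bha07}.

\subsection{Completely Positive Maps}

If $\Theta$ is unital and completely positive, then for any $W$, $X>0$ and $p\in[0,1]$,
\begin{equation}\label{eq:choi}
\Theta(W)^*\Theta(W)\le\Theta(W^*W),\quad \Theta(X)^{-1}\le\Theta(X^{-1}),\quad \Theta(X^p)\le\Theta(X)^p.
\end{equation}
For Hermitian $N$ and $\eta,\xi\ge0$, Uhlmann's monotonicity theorem \cite{Uhl77} gives
\begin{equation}\label{eq:uhl}
\Tr\big[\Theta(N)\eta^{1/2}\Theta(N)\xi^{1/2}\big]\le\Tr\big[N\Theta^*(\eta)^{1/2}N\Theta^*(\xi)^{1/2}\big].
\end{equation}
Without unitality, for Hermitian $H$ and $X>0$ with $\Theta(X)>0$, we still have
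\begin{equation}\label{eq:schwarz}
\Theta(H)\Theta(X)^{-1}\Theta(H)\le\Theta(HX^{-1}H).
\end{equation}

\subsection{Weighted Norms and Singular Values}

For $N\ge0$, the quantity $\|N\|_{q,\eta}$ is monotone in $N$. By H\"older's inequality it is nondecreasing in $q$, and $\|N\|_{1,\eta}=\Tr[\eta N]$. The three-lines theorem (see \cite{Bei13}) gives
\begin{equation}\label{eq:interp}
\|N\|_{z,\eta}\le\|N\|_{1,\eta}^{2/z-1}\,\|N\|_{2,\eta}^{2-2/z},\qquad 1\le z\le2.
\end{equation}

Order singular values $\mathsf s_i$ and eigenvalues $\lambda_i$ by decreasing modulus. The inequalities of Weyl and Horn, and that of von Neumann, state that
\begin{equation}\label{eq:weyl}
\prod_{i\le k}|\lambda_i(XY)|\le\prod_{i\le k}\mathsf s_i(X)\mathsf s_i(Y),\qquad |\Tr XY|\le\sum_i\mathsf s_i(X)\mathsf s_i(Y).
\end{equation}
If nonincreasing nonnegative sequences satisfy $\prod_{i\le k}b_i\le\prod_{i\le k}c_i$ for all $k$, then $\sum_i b_i\le\sum_i c_i$.

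\subsection{Comparing Two States}

Let $\sigma,\tau$ have eigenvalues $a_i,b_j$, and let $\pi_{ij}$ be the squared overlaps of their eigenvectors. Then
\begin{equation}\label{eq:overlap}
\Tr[g_1(\sigma)g_2(\tau)]=\sum_{i,j}\pi_{ij}\,g_1(a_i)g_2(b_j).
\end{equation}
Define $h(\sigma,\tau)=\|\sigma^{1/2}-\tau^{1/2}\|_2^2=2-2\Tr[\sigma^{1/2}\tau^{1/2}]$. Suppose both spectra lie in $[m,\kappa m]$, and put $\delta=\|\sigma-\tau\|_2$. For $0<p\le1$, scalar Taylor bounds inserted into \eqref{eq:overlap} give
\begin{equation}\label{eq:klein}
\begin{gathered}
\|\sigma^p-\tau^p\|_2\le pm^{p-1}\delta,\qquad h(\sigma,\tau)\ge\frac{\delta^2}{4\kappa m},\\
1-\Tr[\sigma^{1-p}\tau^p]\ge\frac{p(1-p)\delta^2}{2\kappa m},\qquad \Tr[\sigma(\log\sigma-\log\tau)]\ge\frac{\delta^2}{2\kappa m}.
\end{gathered}
\end{equation}
For $M=\sigma^{p/2}\tau^{-p}\sigma^{p/2}$, we also have
\begin{equation}\label{eq:hp}
\Tr[\sigma\log M]\ge p\Tr[\sigma(\log\sigma-\log\tau)],\qquad \|\log M\|_2\le p\delta/m.
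\end{equation}
The first inequality is due to Hiai and Petz \cite{HP93}. In the second, $\|\log M\|_2$ is the affine-invariant Riemannian distance between $\sigma^p$ and $\tau^p$. It is at most $p$ times the distance between $\sigma$ and $\tau$ \cite[Section 6.1]{Bha07}, and the segment joining $\sigma$ to $\tau$ has length at most $\delta/m$.

\section{The Quantum Augustin Iteration and Its Convergence}

We first relate the two iterations, and then prove the convergence theorem. The iterate that follows $\sigma$ is denoted by $\sigma_+$.

\subsection{The Method}

For $a,b>0$, define
\[
k_s(a,b)=(ab)^{(1-s)/2}\frac{a^s-b^s}{s(a-b)}=\frac{\sinh(su)}{s\sinh u},\qquad u=\frac12\log\frac ab.
\]
This kernel is even in $s$ and nondecreasing in $|s|$, and $k_s(a,b)\ge u/\sinh u\ge e^{-|u|}$. Let $\mathcal T$ multiply the $(i,j)$ entry of a matrix by $k_s(a_i,a_j)$, in an eigenbasis of $\sigma$.

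\begin{proposition}\label{prop:kraus}
A step of \eqref{A} is $\sigma_+=\mathcal T(\omega)$. There are a measure $\nu$ and positive functions $J_\lambda$ on $(0,\infty)$ such that
\[
k_s(a,b)=\int J_\lambda(a)J_\lambda(b)\,d\nu(\lambda).
\]
If $s\ge1/2$, they can be chosen so that every $a\mapsto a^{s/2}J_\lambda(a)$ is increasing.
\end{proposition}

\begin{proof}
The first claim is \eqref{eq:grad}. Put $p=|s|$. If $p=1$, take $J\equiv1$ and a unit point mass. Otherwise, take divided differences in $a^{-p}=\frac{\sin\pi p}{\pi}\int_0^\infty\frac{\lambda^{-p}}{a+\lambda}d\lambda$. This represents $k_{-p}=k_s$ with
\[
J_\lambda(a)=\frac{a^{(1+p)/2}}{a+\lambda},\qquad d\nu=\frac{\sin\pi p}{\pi p}\lambda^{-p}\,d\lambda.
\]
The function $a^{p+1/2}/(a+\lambda)$ is increasing when $p\ge1/2$.
\end{proof}

Thus $\mathcal T(X)=\int J_\lambda(\sigma)XJ_\lambda(\sigma)\,d\nu$ is self-adjoint, unital and completely positive, and it fixes every function of $\sigma$. Iteration \eqref{A} is iteration \eqref{T} followed by a partial dephasing. In particular, both produce full-rank states.

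\subsection{Convergence Analysis}

The constants in the analysis are
\[
\theta=\min\{1,2/z-1\},\qquad \gamma=\min\{1,1-s\},\qquad
\beta=\begin{cases}s,&\alpha<1,\\ \alpha-1,&\alpha>1.\end{cases}
\]
We begin with the descent inequality for $|s|\le1/2$. This condition implies $z\le2$.

\begin{lemma}\label{lem:descent1}
If $|s|\le1/2$, a step of \eqref{A} satisfies $f(\sigma)-f(\sigma_+)\ge\theta\,h(\sigma,\sigma_+)$.
\end{lemma}

\begin{proof}
Write $p=|s|$ and $h=h(\sigma,\sigma_+)$, and use Proposition~\ref{prop:change} with $\tau=\sigma_+$. Set
\[
N=\sigma^{1/4}\sigma_+^{-1/2}\sigma^{1/4},\qquad L=\sigma^{1/4}\sigma_+^{1/2}\sigma^{-1/4},\qquad\text{so that } LN=\sigma^{1/2}.
\]
Let $\mathcal S$ be entrywise multiplication by $k_{2p}(\sqrt{a_i},\sqrt{a_j})$. By Proposition~\ref{prop:kraus}, it is self-adjoint, unital and completely positive. The operator concave function $X\mapsto X^{2p}$ lies below its tangent at $\sigma^{-1/2}$. Evaluating at $\sigma_+^{-1/2}$ and conjugating by $\sigma^{p/2}$ gives
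\begin{equation}\label{eq:tangent}
\sigma^{p/2}\sigma_+^{-p}\sigma^{p/2}\le(1-2p)I+2p\,\mathcal S(N).
\end{equation}
Put $\hat\omega=\mathcal S(\omega)>0$. Since $k_{2p}(\sqrt a,\sqrt b)=k_s(a,b)\cosh(u/2)$, we have
\begin{equation}\label{eq:L1}
\hat\omega=\re(\sigma^{1/4}\sigma_+\sigma^{-1/4})=\re(L^2),\qquad
\Tr[\hat\omega N]=\Tr[\sigma_+^{1/2}\sigma^{1/2}]=1-\frac h2.
\end{equation}

\emph{The case $s>0$.} H\"older's inequality, applied to the product of $\eta_x^{1/(2z)}\Psi_x(M)^{1/2}$ and $\Psi_x(M)^{-1/2}\eta_x^{1/2}$, gives $1\le v_x\Tr[\eta_x\Psi_x(M)^{-1}]$. By \eqref{eq:choi}, \eqref{eq:tangent} and \eqref{eq:L1},
\[
\E v_x^{-1}\le\Tr[\omega M^{-1}]\le1-ph.
\]
The claim follows from $\log v\ge1-1/v$.

\emph{The case $s<0$.} We first prove
\begin{equation}\label{eq:L2}
\Tr[N\hat\omega^{1/2}N\hat\omega^{1/2}]\le1.
\end{equation}
Let $Z$ be diagonalizable with positive eigenvalues. For $\lambda>0$, let $X$ be the unique solution of $ZX=\lambda(N-X)Z$, and define
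\[
q_\lambda(Z)=\Tr[NZX]=\Tr[X^*ZX]+\lambda\Tr[(N-X)^*(N-X)Z].
\]
Apply the identity $\pi\sqrt{ab}=\int_0^\infty\frac{\lambda ab}{a+\lambda b}\lambda^{-3/2}d\lambda$ to left and right multiplication by $Z$. This gives
\[
\pi\Tr[NZ^{1/2}NZ^{1/2}]=\int_0^\infty q_\lambda(Z)\,\lambda^{-3/2}\,d\lambda.
\]
For $Z=L^2$, the real part of $q_\lambda(Z)$ is a value of the convex quadratic function
\[
X\mapsto\Tr[X^*\hat\omega X]+\lambda\Tr[(N-X)^*(N-X)\hat\omega].
\]
The minimum of this function is $q_\lambda(\hat\omega)$. Integrating in $\lambda$ bounds the left side of \eqref{eq:L2} by $\re\Tr[NLNL]=\Tr\sigma=1$. This step follows the argument for geometric means of accretive operators in \cite{LS17}.

Now let $N_x=\Psi_x(\mathcal S(N))$. By \eqref{eq:L1}, $\E\|N_x\|_{1,\eta_x}=1-h/2$. Apply \eqref{eq:uhl} with $\Theta=\bigoplus_x\Psi_x\circ\mathcal S$ and $\eta=\xi=\bigoplus_xP(x)\eta_x$. Together with \eqref{eq:L2}, it gives $\E\|N_x\|_{2,\eta_x}^2\le1$. By \eqref{eq:interp} and the arithmetic--geometric mean inequality,
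\[
\E\|N_x\|_{z,\eta_x}\le\theta(1-h/2)+(1-\theta)=1-\theta h/2.
\]
Here $M$ is the left side of \eqref{eq:tangent}, so $v_x\le1-2p+2p\|N_x\|_{z,\eta_x}$. Hence $\E\log v_x\le\E v_x-1\le-p\theta h$. Dividing by $s=-p$ completes the proof.
\end{proof}

For $s>1/2$, the function $X^{2s}$ is no longer operator concave. We instead bound $\E v_x^{-1}$ by a quadratic form in a Hermitian test matrix.

\begin{lemma}\label{lem:test}
Let $\alpha<1$, and let $\tau$ and $v_x$ be as in Proposition~\ref{prop:change}. There are a Hermitian matrix $H$ and a number $c\ge\E v_x^{-1}$ such that
\[
\Tr[H\sigma^s]=c,\qquad \Tr[\tau^sHC^{-1}H]\le c.
\]
\end{lemma}

\begin{proof}
Rescaling $R_x$ changes neither $C$ nor $v_x$, so assume $Q_x(\sigma)=1$. Then $v_x=\|Y_x'\|_z$ with $Y_x'=\Lambda_x(\tau^s)$. Work in an eigenbasis of $Y_x'$, with eigenvalues $y_i'$, and let $y_i$ be the diagonal entries of $Y_x$. Set
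\[
H_x=\diag(y_i^z/y_i'),\qquad c_x=\Tr[H_xY_x]=\sum_i y_i^{1+z}/y_i'.
\]
Since $z\le1$, scalar concavity gives $(Y_x^{1-z})_{ii}\le y_i^{1-z}$ and $\sum_iy_i^z\ge\Tr Y_x^z=1$. The first inequality yields $\Tr[Y_x'H_xY_x^{1-z}H_x]\le c_x$. The second, with H\"older's inequality $\sum_iy_i^z\le(c_xv_x)^{z/(1+z)}$, yields $c_x\ge1/v_x$.

Take $H=\E\Lambda_x^*(H_x)$ and $c=\E c_x$. Then $\Tr[H\sigma^s]=c$. By \eqref{eq:schwarz}, $HC^{-1}H\le\E\Lambda_x^*(H_xY_x^{1-z}H_x)$, which gives the remaining inequality.
\end{proof}

\begin{lemma}\label{lem:descent2}
Consider a step of \eqref{A} with $1/2\le s\le1$, or a step of \eqref{T} with $0<s\le1$. If the spectra of $\sigma$ and $\sigma_+$ lie in $[m,\kappa m]$, then
\[
f(\sigma)-f(\sigma_+)\ge\frac{h(\sigma,\sigma_+)}{1+\sqrt\kappa}.
\]
\end{lemma}

\begin{proof}
In both cases $\sigma_+=\int J_\lambda(\sigma)\omega J_\lambda(\sigma)\,d\nu$, where $\int J_\lambda^2\,d\nu=1$ and $K_\lambda(a):=a^{s/2}J_\lambda(a)$ is increasing. For \eqref{T}, take $J\equiv1$. By \eqref{eq:choi},
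\begin{equation}\label{eq:jensen}
\sigma_+^s\ge\int J_\lambda(\sigma)\,\omega^sJ_\lambda(\sigma)\,d\nu.
\end{equation}
Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $\omega$, and take $\tau=\sigma_+$ in Proposition~\ref{prop:change}. We bound two moments of $v_x$ and then combine them.

\emph{Step 1: $\E v_x^{-1}\le1$.} For Hermitian $H$, define
\[
T_\lambda=\omega^{s/2}J_\lambda(\sigma)H\sigma^{s/2}\omega^{-1/2},\qquad H_\lambda=K_\lambda(\sigma)^{1/2}HK_\lambda(\sigma)^{1/2}.
\]
Since $C^{-1}=\sigma^{s/2}\omega^{-1}\sigma^{s/2}$, inequality \eqref{eq:jensen} gives
\[
\int\|T_\lambda\|_2^2\,d\nu\le\Tr[\sigma_+^sHC^{-1}H].
\]
The matrix $\omega^{(1-s)/2}T_\lambda$ is similar to the Hermitian matrix $H_\lambda$. By \eqref{eq:weyl},
\[
\prod_{i\le k}\mathsf s_i(H_\lambda)\le\prod_{i\le k}w_i^{(1-s)/2}\,\mathsf s_i(T_\lambda)\qquad\text{for all }k.
\]
Because $K_\lambda$ is increasing, $\mathsf s_i(K_\lambda(\sigma))=K_\lambda(a_i)$, with the same ordering for every $\lambda$. Multiply the $i$th factor on each side by $K_\lambda(a_i)$ and pass from products to sums. Von Neumann's inequality then gives
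\[
\big|\Tr[HK_\lambda(\sigma)^2]\big|=\big|\Tr[H_\lambda K_\lambda(\sigma)]\big|\le\sum_i\mathsf s_i(T_\lambda)\,w_i^{(1-s)/2}K_\lambda(a_i).
\]
Integrate, and use Cauchy--Schwarz and $\int K_\lambda(a)^2d\nu=a^s$. We obtain
\[
\big(\Tr[H\sigma^s]\big)^2\le\Tr[\sigma_+^sHC^{-1}H]\sum_iw_i^{1-s}a_i^s\le\Tr[\sigma_+^sHC^{-1}H].
\]
For the matrix $H$ of Lemma~\ref{lem:test}, this implies $c^2\le c$. Thus $\E v_x^{-1}\le c\le1$.

\emph{Step 2: $\E v_x^{1/2}\ge1+\frac s2h(\sigma,\sigma_+)$.} Suppose $W^*W\le M$. Since $z\ge1/2$, monotonicity of the weighted norms and \eqref{eq:choi} give
\[
v_x^{1/2}\ge\Tr\big[(\eta_x\Psi_x(M)\eta_x)^{1/2}\big]\ge\|\Psi_x(W)\eta_x\|_1\ge\re\Tr[W\omega_x].
\]
Choose $W=\int J_\lambda(\omega)\,\omega^{s/2}J_\lambda(\sigma)\,\sigma^{-s/2}d\nu$. It satisfies $W^*W\le M$ by Cauchy--Schwarz, $\int J_\lambda(\omega)^2d\nu=I$ and \eqref{eq:jensen}. By \eqref{eq:overlap},
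\[
\Tr[W\omega]=\sum_{i,j}\pi_{ij}\,w_i\,y_{ij}^{-s}\,k(w_i,a_j),\qquad y_{ij}=\sqrt{a_j/w_i},
\]
where $k=k_s$ for \eqref{A} and $k=1$ for \eqref{T}. In both cases $y^{-s}k\ge e^{s(1-y)}\ge1+s(1-y)$. For $k=1$ this is immediate. For $k=k_s\ge k_{1/2}=2\sqrt y/(1+y)$, it follows from
\[
y^{-s}k_s\ge y^{-(s-1/2)}\frac2{1+y}\ge e^{(s-1/2)(1-y)}e^{(1-y)/2}.
\]
Hence $\Tr[W\omega]\ge1+\frac s2h(\sigma,\omega)$. Finally $h(\sigma,\omega)\ge h(\sigma,\sigma_+)$, by \eqref{eq:uhl} with $N=I$ and $\Theta=\mathcal T$.

\emph{Step 3.} We have $v_x\le\|M\|_\infty\le\kappa$. Put $\epsilon=1/(1+\sqrt\kappa)$. For $0<y\le\sqrt\kappa$,
\[
2\log y\ge(1-\epsilon)(1-y^{-2})+2\epsilon(y-1).
\]
Indeed, the difference vanishes at $y=1$, and its derivative
$2y^{-3}(y-1)[y+1-\epsilon(y^2+y+1)]$ has the sign of $y-1$. Taking $y=v_x^{1/2}$ and using Steps 1 and 2 gives $\E\log v_x\ge\epsilon s\,h(\sigma,\sigma_+)$.
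\end{proof}

The next lemma keeps the iterates away from singular states. It is a matrix form of the projective-metric estimate in \cite{TWCL24}. Let
\[
\omega_0=\omega(I/d)=\E\frac{\Tr_A R_x^z}{\Tr R_x^z}>0.
\]
For either Augustin information, $\omega_0=\E[\rho_x^\alpha/\Tr\rho_x^\alpha]$.

\begin{lemma}\label{lem:spec}
If $z\le2$, a step of either iteration satisfies
\[
\lambda_{\min}(\omega_0)\cond(\sigma)^{-\beta}I\le\sigma_+\le\lambda_{\max}(\omega_0)\cond(\sigma)^{\beta}I.
\]
\end{lemma}

\begin{proof}
Let $l\le r$ be the extreme eigenvalues of $\sigma^s$. Then $lR_x\le Y_x\le rR_x$ and $l^z\le Q_x(\sigma)/\Tr R_x^z\le r^z$. The power $z-1$ reverses the matrix order if $z\le1$ and preserves it if $1\le z\le2$. In these two cases, respectively,
\[
r^{-1}\omega_0\le C\le l^{-1}\omega_0,\qquad l^{z-1}r^{-z}\omega_0\le C\le r^{z-1}l^{-z}\omega_0.
\]
Conjugation by $\sigma^{s/2}$ proves the stated bounds for $\omega$, because $\beta=|s|\max\{1,z\}$. The map $\mathcal T$ preserves them.
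\end{proof}

The last lemma controls the optimization error by the fixed-point residual.

\begin{lemma}\label{lem:error}
Let the states $\sigma,\tau$ have spectra in $[m,\kappa m]$, and put $\delta=\|\sigma-\tau\|_2$. Then
\[
f(\sigma)-f(\tau)\le\frac{\|\omega(\sigma)-\sigma\|_2\,\delta}{m}-\frac{\gamma\delta^2}{2\kappa m}.
\]
\end{lemma}

\begin{proof}
If $\alpha<1$, then $v_x\le\Tr[\omega_xM]$. Using $\log v\le v-1$,
\begin{equation}\label{eq:lower}
s\,(f(\sigma)-f(\tau))\le\Tr[(\omega-\sigma)(M-I)]+\Tr[\sigma^{1-s}\tau^s]-1.
\end{equation}
Now apply \eqref{eq:klein}, which also gives $\|M-I\|_2\le s\delta/m$.

If $\alpha>1$, then $\log v_x\ge\log\Tr[\omega_xM]\ge\Tr[\omega_x\log M]$. Therefore
\[
|s|\,(f(\sigma)-f(\tau))\le\Tr[(\sigma-\omega)\log M]-\Tr[\sigma\log M].
\]
Apply \eqref{eq:hp} and \eqref{eq:klein}.
\end{proof}

These lemmas combine to give global linear convergence.

\begin{theorem}\label{thm:main}
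Minimize \eqref{eq:f} from any full-rank state $\sigma_1$, using either
\begin{itemize}
\item iteration \eqref{A}, with $-1/2\le s<1$ and $\alpha<2$; or
\item iteration \eqref{T}, with $0<s<1$.
\end{itemize}
Then $f$ has a unique minimizer $\sigma_\star$, and
$\kappa:=\sup_t\lambda_{\max}(\sigma_t)/\inf_t\lambda_{\min}(\sigma_t)$ is finite. For every $t\ge1$,
\begin{equation}\label{eq:rate}
f(\sigma_{t+1})-f(\sigma_\star)\le\Big(1-\frac{\theta\gamma}{4\kappa^{7/2}}\Big)\big(f(\sigma_t)-f(\sigma_\star)\big),
\end{equation}
and $\|\sigma_t-\sigma_\star\|_2^2\le\frac2\gamma(f(\sigma_t)-f(\sigma_\star))$. Moreover,
\begin{equation}\label{eq:kappa}
\kappa\le\max\big\{\lambda_{\min}(\sigma_1)^{-1},\ \lambda_{\min}(\omega_0)^{-1/(1-\beta)}\big\}.
\end{equation}
If $\sigma_1=I/d$ and $\beta<1/2$, then also $\kappa\le\cond(\omega_0)^{1/(1-2\beta)}$.
\end{theorem}

\begin{remark}
The hypotheses give $\theta,\gamma>0$ and $\beta<1$. The individual states may be singular. No bound involves the number of labels or their smallest probability. The last bound does not involve the dimension either.
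\end{remark}

\begin{proof}
Lemma~\ref{lem:spec} gives $\lambda_{\min}(\sigma_{t+1})\ge\lambda_{\min}(\omega_0)\lambda_{\min}(\sigma_t)^\beta$. Induction proves \eqref{eq:kappa}. For the last claim, put $\bar\kappa=\cond(\omega_0)^{1/(1-2\beta)}$. The interval
$[\lambda_{\min}(\omega_0)\bar\kappa^{-\beta},\lambda_{\max}(\omega_0)\bar\kappa^\beta]$
contains $1/d$, and its endpoints have ratio $\bar\kappa$. By Lemma~\ref{lem:spec} and induction, it contains the spectrum of every iterate.

Let $m=\inf_t\lambda_{\min}(\sigma_t)$ and $h_t=h(\sigma_t,\sigma_{t+1})$. Lemmas~\ref{lem:descent1} and \ref{lem:descent2} give
\begin{equation}\label{eq:descent}
f(\sigma_t)-f(\sigma_{t+1})\ge\frac{\theta h_t}{2\sqrt\kappa}.
\end{equation}
The iterates lie in a compact set of full-rank states, so $h_t\to0$. For \eqref{A} we have $\sigma_+-\sigma=\mathcal T(\omega-\sigma)$, and every multiplier of $\mathcal T$ is at least $\kappa^{-1/2}$. Thus, for both iterations,
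\begin{equation}\label{eq:resid}
\|\omega(\sigma_t)-\sigma_t\|_2^2\le\kappa\|\sigma_{t+1}-\sigma_t\|_2^2\le4\kappa^2m\,h_t.
\end{equation}

Any limit point $\sigma_\star$ therefore satisfies $\omega(\sigma_\star)=\sigma_\star$. Apply Lemma~\ref{lem:error} at $\sigma=\sigma_\star$, using a spectral interval with upper endpoint $1$. It gives
\[
f(\tau)\ge f(\sigma_\star)+\frac\gamma2\|\tau-\sigma_\star\|_2^2
\]
for every full-rank state $\tau$. This proves uniqueness and the distance bound.

Next apply Lemma~\ref{lem:error} with $\sigma=\sigma_t$ and $\tau=\sigma_\star$. Maximizing its right side over $\delta$ and using \eqref{eq:resid}, we get
\[
f(\sigma_t)-f(\sigma_\star)\le\frac{\kappa}{2\gamma m}\|\omega(\sigma_t)-\sigma_t\|_2^2\le\frac{2\kappa^3}{\gamma}h_t.
\]
Together with \eqref{eq:descent}, this is \eqref{eq:rate}.
\end{proof}

\subsection{Applicability to the Four Quantities and to Barycenters}

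For the Petz divergence, $s=1-\alpha$, so the hypotheses for \eqref{A} become $0<\alpha\le3/2$. For the sandwiched divergence, $s=1/\alpha-1$, and they become $1/2<\alpha<2$. Iteration \eqref{T} additionally needs $\alpha<1$. This proves sufficiency in the table of Section~1.

The sandwiched order $1/2$ corresponds to $s=1$. Descent still holds there, and one full-rank input is enough for convergence.

\begin{proposition}\label{prop:end}
Let $s=1$, and suppose some $R_x$ is positive definite. Then \eqref{A}, which equals \eqref{T}, converges to the unique minimizer from every full-rank state.
\end{proposition}

\begin{proof}
Here $z=1-\alpha<1$. For the full-rank label, operator monotonicity and $Q_x(\sigma)\le\Tr R_x^z$ give $\omega_x\ge c\sigma^z$, with $c>0$ independent of $\sigma$. Hence $\lambda_{\min}(\sigma_{t+1})\ge cP(x)\lambda_{\min}(\sigma_t)^z$, and the iterates stay in a compact set of full-rank states. By Lemma~\ref{lem:descent2}, every limit point is fixed by $\omega$. By Lemma~\ref{lem:error}, it minimizes $f$. Each $Q_x$ is concave, and the one with $R_x>0$ is strictly concave, so the minimizer is unique.
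\end{proof}

\begin{corollary}
Let $S_1,\dots,S_n>0$, and let $p_1,\dots,p_n>0$ sum to one. From every $X_1>0$, the Knott--Smith iteration
\[
X_{t+1}=\sum_jp_j\big(X_t^{1/2}S_jX_t^{1/2}\big)^{1/2}
\]
converges to the Bures--Wasserstein barycenter of the $S_j$.
\end{corollary}

\begin{proof}
Take one label, $\alpha=z=1/2$ and $R=\bigoplus_jp_j^2S_j$. The states $\sigma_t=X_t/\Tr X_t$ follow \eqref{T}, so they converge to a full-rank state. The traces satisfy $\log\Tr X_{t+1}=\frac12\log\Tr X_t+\log Q(\sigma_t)$, so they converge to a positive number. Thus $X_t$ tends to a positive definite fixed point, which is the barycenter \cite{AC11,BJL19}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that none of the parameter restrictions in Theorem~\ref{thm:main} can be relaxed.

Take one label, $\mathcal H_A=\mathbb C$ and $R=\rho^{\alpha/z}$, where $\rho=\diag(a,b)$ is a qubit state with $a>b>0$. This is an instance of each of the four problems. Since $\omega(\rho)=\rho$, Lemma~\ref{lem:error} shows that $\rho$ is the unique minimizer whenever $s<1$.

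From $\sigma_1=I/2$, both iterations give $\sigma_t\propto\rho^{1-(1-\alpha)^{t-1}}$. They therefore fail for $\alpha\ge2$. This is the classical obstruction. The next one has no classical counterpart.

\begin{proposition}\label{prop:unstable}
Consider \eqref{A} with $s<-1/2$, or \eqref{T} with $s<0$. If $a/b$ is large enough, then for Lebesgue-almost every initial state the iterates do not converge to $\rho$.
\end{proposition}

\begin{proof}
Put $u=\frac12\log(a/b)$, and perturb $\rho$ by a small off-diagonal entry $\sigma_{12}=\zeta$. The normalization $Q$ is unchanged to first order. Differentiating $(\sigma^{s/2}\rho^{\alpha/z}\sigma^{s/2})^z$ gives $\omega_{12}=c\,\zeta+O(|\zeta|^2)$, where
\[
c=\frac{(a^{s/2}-b^{s/2})(a^{1/z-s/2}+b^{1/z-s/2})}{a^{1/z}-b^{1/z}}=1-\frac{\sinh(\alpha u/z)}{\sinh(u/z)}.
\]
For \eqref{A}, recall that $\sigma_+-\sigma=\mathcal T(\omega-\sigma)$. To first order, one step thus multiplies $\zeta$ by $1-\mu$, where
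\begin{equation}\label{eq:mu}
\mu_{\mathrm T}=\frac{\sinh(\alpha u/z)}{\sinh(u/z)},\qquad
\mu_{\mathrm A}=\frac{\sinh(su)}{s\sinh u}\,\mu_{\mathrm T}.
\end{equation}
For $s<0$ and $u\to\infty$, we have $\mu_{\mathrm T}\sim e^{|s|u}$ and $\mu_{\mathrm A}\sim e^{(2|s|-1)u}/|s|$. Under the hypotheses, $\mu>2$ for all large $u$.

The update is real-analytic on the open Bloch ball and maps diagonal states to diagonal states. Consequently $(\sigma_+)_{12}=(1-\mu)\sigma_{12}+o(|\sigma_{12}|)$ as $\sigma\to\rho$. In a neighborhood of $\rho$, therefore, $|(\sigma_+)_{12}|\ge|\sigma_{12}|$. An orbit converging to $\rho$ must have $(\sigma_t)_{12}=0$ for some $t$.

For fixed $t$, this entry is a real-analytic function of $\sigma_1$. It is not identically zero, because its off-diagonal derivative at $\rho$ is $(1-\mu)^{t-1}$. Its zero set has measure zero, and so does the union of these sets over $t$.
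\end{proof}

For example, for the Petz divergence with $\alpha=7/4$ and $\rho=\diag(0.9,0.1)$, formula \eqref{eq:mu} gives $\mu_{\mathrm A}\approx2.31$. Initial states commuting with $\rho$, including $I/2$, belong to the exceptional null set. At $\alpha=3/2$ the formula reduces to $\mu_{\mathrm A}=2-1/(1+\cosh u)$, which approaches the stability limit without reaching it.

The remaining case is $s=1$, where the iterates can lose rank too quickly to reach the minimum.

\begin{proposition}
Let $s=1$. There are qubit instances for which $\inf_tf(\sigma_t)>\inf f$ on a nonempty open set of full-rank initial states. At $\alpha=z=1/2$, such instances exist for each of the three sandwiched quantities.
\end{proposition}

\begin{proof}
If every $R_x$ has rank one and $E_x=\Tr_AR_x$, then
\[
f(\sigma)=-\E\log\Tr[E_x\sigma],\qquad G(\sigma):=-\nabla f(\sigma)=\E\frac{E_x}{\Tr[E_x\sigma]}.
\]
For the Augustin problem, take two equally likely pure states $(\cos\phi,\pm\sin\phi)$ with $0<\phi<\pi/8$. For the bipartite problems, take a pure entangled state with unequal Schmidt coefficients, so that $E=\diag(c_1,c_2)$ with $c_1>c_2>0$.

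Let $\psi$ be the projection onto $(1,1)/\sqrt2$. In both cases $f(\psi)>f(\diag(1,0))$. Also $\det G(\psi)<1$, since it equals $\tan^2 2\phi$ or $4c_1c_2/(c_1+c_2)^2$, respectively. Choose a ball $U$ around $\psi$ on which $G$ is bounded, $\det G\le q<1$, and $f$ is bounded away from its infimum.

While $\sigma_t\in U$, we have $\det\sigma_{t+1}\le q\det\sigma_t$. Writing $\sigma_t^{1/2}G\sigma_t^{1/2}$ in an eigenbasis of $\sigma_t$, and using that its trace is one, gives $\|\sigma_{t+1}-\sigma_t\|_2\le c\sqrt{\det\sigma_t}$ for a constant $c$. The total movement is thus at most $c\sqrt{\det\sigma_1}/(1-\sqrt q)$. If $\sigma_1$ is close enough to $\psi$, the orbit never leaves $U$.
\end{proof}

These examples cover every pair $(\alpha,z)$ of Section~\ref{sec:problem} that Theorem~\ref{thm:main} excludes. In particular, they prove necessity in the table of Section~1.

\section{Concluding Remarks}

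We have found the exact range of convergence for two quantum versions of Augustin's iteration. The dephasing implicit in \eqref{A} explains why the ranges differ. Above order one, the tilted-state map overcorrects an eigenvector error by a factor of order $e^{|s|u}$. Dephasing damps this correction by a factor of order $e^{-(1-|s|)u}$. The two effects balance at $s=-1/2$, which is order $3/2$ for the Petz divergence and order $2$ for the sandwiched divergence.

Two quantitative questions remain. We have not optimized the exponent $7/2$ in the global rate; for $\alpha<1$, the appendix shows that the exponent in the eventual rate of \eqref{A} is $1/2$. We also do not know whether, throughout its range of convergence, \eqref{A} reaches a fixed accuracy from $I/d$ in a number of steps polylogarithmic in $d$, uniformly over instances.

\appendix

\section{Condition Number Dependence}\label{app}

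Below order one, the eventual rate of \eqref{A} is governed by the square root of the condition number of the minimizer.

\begin{proposition}
Let $0<s<1$ and $\kappa_\star=\cond(\sigma_\star)$. Every orbit of \eqref{A} satisfies
\[
\limsup_{t\to\infty}\|\sigma_t-\sigma_\star\|_2^{1/t}\le1-\frac{1-s}{\sqrt{\kappa_\star}}.
\]
For the single-state instance of Section~\ref{sec:counter} and almost every initial state, the left side is at least $1-(1+o(1))/(s\sqrt{\kappa_\star})$ as $\kappa_\star\to\infty$.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_\star$, so that $\nabla f(\sigma)=-I$ and $C=\sigma^{1-s}$. The Jacobian of the update at $\sigma$ is
\[
\Delta\mapsto\Delta-\sigma^{1/2}\,\nabla^2f(\sigma)[\Delta]\,\sigma^{1/2}.
\]
It preserves traceless Hermitian matrices. It is self-adjoint for the inner product with squared norm $\|\Delta\|_\sigma^2=\sum_{i,j}|\Delta_{ij}|^2/\sqrt{a_ia_j}$. Since the orbit converges, the upper bound follows once we show, for traceless $\Delta$, that
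\begin{equation}\label{eq:hess}
\frac{1-s}{\sqrt{\kappa_\star}}\|\Delta\|_\sigma^2\le\nabla^2f(\sigma)[\Delta,\Delta]\le(1+s)\|\Delta\|_\sigma^2.
\end{equation}

Let $\tau=\sigma+\Delta$ with $\Delta\to0$. The function $(1-s)\Tr\sigma+s\Tr\tau-\Tr[\sigma^{1-s}\tau^s]$ vanishes to first order on $\sigma=\tau$. Its Hessian in $\tau$ there is therefore minus its mixed derivative, which gives
\begin{equation}\label{eq:wyd}
1-\Tr[\sigma^{1-s}\tau^s]=\frac{s(1-s)}2\sum_{i,j}\frac{(k_sk_{1-s})(a_i,a_j)}{\sqrt{a_ia_j}}|\Delta_{ij}|^2+o(\|\Delta\|_\sigma^2).
\end{equation}
By concavity, $1-e^{-2s|u|}\ge s(1-e^{-2|u|})$, so $k_s\ge e^{-(1-s)|u|}$. Hence $\kappa_\star^{-1/2}\le k_sk_{1-s}\le1$. Inequality \eqref{eq:lower}, with $\omega=\sigma$, now proves the lower bound in \eqref{eq:hess}.

For the upper bound, write the matrix of Lemma~\ref{lem:test} as $H=\sigma^{1-s}+Z$. Since $c\le2\Tr[H\sigma^s]-\Tr[\tau^sHC^{-1}H]$,
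\begin{align*}
s\,(f(\tau)-f(\sigma))&\le c-1\\
&\le1-\Tr[\sigma^{1-s}\tau^s]-2\Tr[Z(\tau^s-\sigma^s)]-\Tr[\tau^sZ\sigma^{s-1}Z].
\end{align*}
The last trace is at least $(1-o(1))\sum_{i,j}(a_ia_j)^{s-1/2}|Z_{ij}|^2$, by symmetrizing in $i,j$. Also
\[
(\tau^s-\sigma^s)_{ij}=s(a_ia_j)^{(s-1)/2}k_s(a_i,a_j)\Delta_{ij}+o(\|\Delta\|_\sigma).
\]
Completing the square bounds the two terms containing $Z$ by $(s^2+o(1))\|\Delta\|_\sigma^2$. With \eqref{eq:wyd}, this bounds the Hessian by $(1-s+2s)\|\Delta\|_\sigma^2$ and proves \eqref{eq:hess}.

For the single-state instance, \eqref{eq:mu} gives $\mu_{\mathrm A}\sim e^{-u}/s=1/(s\sqrt{\kappa_\star})$. As in Proposition~\ref{prop:unstable}, the entry $(\sigma_t)_{12}$ never vanishes for almost every initial state. The ratio of its successive values tends to $1-\mu_{\mathrm A}$, which proves the last claim.
\end{proof}

\end{document}
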